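\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\e}{\epsilon}
\newcommand{\D}{D_{\phi}}
\newcommand{\tnew}{\hat{\theta}}
\newcommand{\fnew}{f_{\hat{\theta}}}

\begin{document}
\title{A short convergence proof\\ for the support reduction algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The support reduction algorithm of Groeneboom, Jongbloed and Wellner minimizes a convex function over a cone of mixtures. We give a short and complete proof of their convergence theorem. The inner loop of the algorithm never leaves a certain convex set, and as a result every iteration does at least as well as a line search towards the new vertex. There is no need to classify the iterations or to count deleted support points.
\end{abstract}

\section{Introduction}
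\label{sec:intro}
Many nonparametric estimators in mixture models minimize a convex criterion $\phi$ over all mixing measures and have no closed form. Vertex direction algorithms compute them by adding one support point at a time. The simplest ones, as in \textsc{Frank and Wolfe (1956)} and \textsc{Fedorov (1972)}, search the segment between the current iterate $f_n$ and a new vertex $f_{\theta_n}$. The algorithm of \textsc{Simar (1976)} optimizes all current weights, subject to nonnegativity. The {\it support reduction algorithm} of \textsc{Groeneboom, Jongbloed and Wellner (2004)}, referred to below as GJW, replaces this constrained problem by an inner loop of unconstrained minimizations and deletions. The same loop occurs in \textsc{Lawson and Hanson (1974)} and \textsc{Wolfe (1976)}.

Theorem 3.1 of GJW states that $\phi(f_n)$ decreases to the minimum of $\phi$, both for Simar's algorithm and for support reduction. Their proof, modelled on \textsc{B\"ohning (1982)}, rests on the inequality
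\begin{equation}
\label{eq:key}
\phi(f_{n+1})\le\phi\bigl(f_n+\e(f_{\theta_n}-f_n)\bigr).
\end{equation}
For Simar's algorithm this is true by definition. For support reduction it is the main difficulty: the mixture on the right gives positive weight to the deleted points, whereas $f_{n+1}$ is optimal only on the surviving ones. The 2004 paper uses (\ref{eq:key}) without an argument for this case.

Later analyses of the inner loop work around (\ref{eq:key}). The closest one, and the simplest we know, is that of \textsc{Lacoste-Julien and Jaggi (2015)} for Wolfe's algorithm on a polytope. They divide the iterations into three kinds, with no deletion, one deletion, or more. They prove (\ref{eq:key}) separately for the first two kinds, use monotonicity for the third, and count support points to show that the third kind is not too frequent. \textsc{Chakrabarty, Jain and Kothari (2014)} had used the same division for the Euclidean norm, noting that they could not quantify the progress in the third case. A distinction between descent steps and drop steps is also made in \textsc{Halbey et al.\ (2025)}. In the least squares framework of \textsc{Fujishige, Kitahara and V\'egh (2022)}, each iteration begins with an explicit first order step, so that the comparison is built in.

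We prove (\ref{eq:key}) for all iterations at once. The rays from the new vertex through a level set of $\phi$ form a convex set, and the inner loop cannot leave it. This one observation replaces the three cases, the monotonicity argument and the count. We have not seen it elsewhere. The few lines leading from (\ref{eq:key}) to the theorem are the classical argument used by B\"ohning and GJW.

Section \ref{sec:alg} describes the problem and the algorithms. The whole proof is in section \ref{sec:conv}, and it relies on no result from the literature. Section \ref{sec:quad} illustrates it in two quadratic problems.

\section{Two vertex direction algorithms for a cone}
\label{sec:alg}
The setting is that of GJW. Given functions $f_\theta$, $\theta\in\Theta$, let
$$
C=\Bigl\{g=\int_\Theta f_\theta\,d\mu_g(\theta)\,:\,\mu_g\mbox{ a finite positive measure}\Bigr\},
$$
and let $\phi:C\to(-\infty,\infty]$ attain its minimum at $\hat f$. Directional derivatives are written as
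$$
\D(g;f)=\lim_{\e\downarrow0}\e^{-1}\bigl(\phi(f+\e g)-\phi(f)\bigr).
$$

\medskip
\noindent{\bf Assumption A1:} $\phi$ is convex, and it is continuously differentiable along the interior of any segment in $C$ at whose ends it is finite.

\medskip
\noindent{\bf Assumption A2$'$:} $\D(g;f)=\int\D(f_\theta;f)\,d\mu_g(\theta)$ for $f,g\in C$.

\medskip
For finite $S\subset\Theta$, let $L_S$ be the linear span of $\{f_\theta:\theta\in S\}$. An element $g$ of $L_S$ is stored with its coefficients $\mu_g(\{\theta\})$, which we call {\it weights}, and $S_g$ is the set of points with nonzero weight. We keep the standing assumption of GJW that $\phi$ extends to a smooth convex function on the spaces $L_S$ that occur. All we need is that the extension is convex, with an open domain of finiteness on which it is differentiable.

Both algorithms have the following outer loop, in which $\eta\ge0$ and $\kappa\in(0,1]$ are fixed. Exact selection of the best vertex corresponds to $\kappa=1$.

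\bigskip\hrule\medskip
\noindent{\bf Outer loop}
\begin{tabbing}
\qquad\=\kill
$f:=f_0$, the best positive multiple of some $f_\theta$, with $\phi(f_0)<\infty$;\\
{\bf while} $\inf_\theta\D(f_\theta;f)<-\eta$ {\bf do}\\
\>choose $\tnew$ with $\D(\fnew;f)\le\kappa\inf_\theta\D(f_\theta;f)$;\\
\>$S^*:=S_f\cup\{\tnew\}$;\\
\>compute $f^+$ as described below, and set $f:=f^+$.
\end{tabbing}
\hrule\bigskip

\noindent In Simar's algorithm, $f^+$ minimizes $\phi$ over all nonnegative weights on $S^*$. In the support reduction algorithm it is found as follows.

\bigskip\hrule\medskip
\noindent{\bf Inner loop of support reduction}
\begin{tabbing}
\qquad\=\kill
$h:=f$; \ $S:=S^*$;\\
{\bf repeat}\\
\>$u:=$ a minimizer of $\phi$ over $L_S$;\\
\>{\bf if} $u$ has no negative weight {\bf then return} $f^+:=u$;\\
\>move $h$ towards $u$ for as long as its weights stay nonnegative;\\
\>delete from $S$ the points where $u$ has negative weight and $h$ has weight $0$.
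\end{tabbing}
\hrule\bigskip

\noindent We have $h\in L_S$ throughout. Every pass but the last deletes a point, so the inner loop terminates. As in GJW, the minimizers and points called for are supposed to exist. They need not be unique.

\medskip
\noindent{\bf Example.} {\it (the two algorithms differ)}\\
In $\mathbb{R}^3$ take the vertices $p=(1,0,-2)$, $q=(-1,1,5)$, $r=(0,0,\frac15)$, and let $\phi(g)=\|g-(1,-2,20)\|^2$. Started from a multiple of $q$ with $\kappa=1$, both algorithms reach $p+4q$ and then add $r$. The first $u$ is $-p-2q+140r$. Support reduction deletes $p$, then $q$, and returns $100r$, where $\phi=5$. Simar's algorithm returns $p+110r$, where $\phi=4$. So for support reduction, (\ref{eq:key}) cannot be obtained from optimality of $f^+$ on $S^*$.\hfill$\Box$

\section{Support reduction, line search and convergence}
\label{sec:conv}
In either algorithm, every iterate $f$ minimizes $\phi$ among the functions with positive weights on $S_f$. These form an open subset of $L_{S_f}$, so $\D(\cdot\,;f)$ vanishes on $L_{S_f}$. Hence, for $g\in C$ and also for $g\in L_{S^*}$,
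\begin{equation}
\label{eq:tangent}
\phi(g)-\phi(f)\ \ge\ \D(g-f;f)\ =\ \D(g;f)\ =\ \int\D(f_\theta;f)\,d\mu_g(\theta).
\end{equation}
The inequality is convexity. The first equality holds because $\D(\cdot\,;f)$ is subadditive, again by convexity, and vanishes at $\pm f$. The second is {\bf A2$'$} if $g\in C$, and linearity of the derivative if $g\in L_{S^*}$.

\begin{lemma}
\label{lem:line}
In every iteration of either algorithm,
$$
\phi(f^+)\ \le\ \inf_{0<\e<1}\phi\bigl(f+\e(\fnew-f)\bigr)\ <\ \phi(f).
$$
\end{lemma}
{\bf Proof:} The second inequality holds because $\D(\fnew-f;f)=\D(\fnew;f)<0$. For Simar's algorithm the first holds by definition. For support reduction, take any $\e\in(0,1)$ such that $c=\phi(f+\e(\fnew-f))<\phi(f)$, and put
$$
B=\{g\in L_{S^*}:\phi(g)\le c\},\qquad
K=\{\fnew+t(g-\fnew):g\in B,\ t>0\}.
$$
We have to show that $f^+\in B$. The set $K$ is convex, being a translate of the cone generated by a convex set. It contains $B$ (take $t=1$) and $f$ (take $t=1/(1-\e)$). So at the start of the inner loop,
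\begin{equation}
\label{eq:inv}
h\in K\quad\mbox{and}\quad\tnew\in S.
\end{equation}
Whenever (\ref{eq:inv}) holds, $L_S$ contains the ray from $\fnew$ through $h$, and this ray meets $B$. Therefore $u\in B$. Moving $h$ towards $u$ thus keeps $h$ in $K$. Moreover, by (\ref{eq:tangent}),
$$
0>\phi(u)-\phi(f)\ge\mu_u(\{\tnew\})\,\D(\fnew;f),
$$
so $u$ has positive weight at $\tnew$, and $\tnew$ is not deleted. Hence (\ref{eq:inv}) persists, and every $u$ lies in $B$. The last of them is $f^+$.\hfill$\Box$

\medskip
The final assumption says that a steep direction yields a definite gain.

\medskip
\noindent{\bf Assumption A3:} To each $\delta>0$ there corresponds an $\e\in(0,1)$ such that, whenever $\theta\in\Theta$, $f\in C$ and $\phi(f)<\phi(f_0)$,
$$
\D(f_\theta-f;f)\le-\delta\quad\Longrightarrow\quad
\phi\bigl(f+\e(f_\theta-f)\bigr)\le\phi(f)-\tfrac12\e\delta .
$$
GJW require this for all $\e$ in a fixed interval $(0,\bar\e]$. Their condition implies ours, with $\e=\bar\e/2$.

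\begin{theorem}
\label{th:conv}
Assume {\bf A1}, {\bf A2$'$} and {\bf A3}, and run Simar's algorithm or the support reduction algorithm with $\eta=0$. Then either it stops at a minimizer of $\phi$, or its iterates satisfy $\phi(f_n)\downarrow\phi(\hat f)$.
\end{theorem}
{\bf Proof:} If the algorithm stops, the last iterate is a minimizer by (\ref{eq:tangent}). Otherwise, let $\theta_n$ be the point added to the support of $f_n$, and put
$$
d_n=-\D(f_{\theta_n};f_n)=-\D(f_{\theta_n}-f_n;f_n)>0 .
$$
By lemma \ref{lem:line}, $\phi(f_n)$ is strictly decreasing. Given $\delta>0$, the lemma and {\bf A3} show that each iteration $n\ge1$ with $d_n\ge\delta$ lowers $\phi$ by at least $\frac12\e\delta$. Since $\phi\ge\phi(\hat f)$, there are only finitely many such iterations. Hence $d_n\to0$. By the choice of $\theta_n$, we have $\D(f_\theta;f_n)\ge-d_n/\kappa$ for all $\theta$, so (\ref{eq:tangent}) with $g=\hat f$ gives
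$$
0\le\phi(f_n)-\phi(\hat f)\le\mu_{\hat f}(\Theta)\,d_n/\kappa\longrightarrow0 .
$$
\hfill$\Box$

\medskip
\noindent{\bf Remark.} If $\eta>0$, then $d_n>\kappa\eta$ for as long as the algorithm runs. It therefore stops, and by (\ref{eq:tangent}) its final value is at most $\phi(\hat f)+\eta\,\mu_{\hat f}(\Theta)$.

\medskip
\noindent{\bf Remark.} The two adaptations that GJW discuss after their theorem are covered as well. The first selects $\tnew$ by minimizing $w(\theta)\D(f_\theta;f)$, where $0<\underline w\le w\le\overline w<\infty$. This is an instance of our rule with $\kappa=\underline w/\overline w$. The second replaces $f^+$ by a finite mixture that is optimal on its own support and has no larger value of $\phi$. This preserves both (\ref{eq:tangent}) and the conclusion of lemma \ref{lem:line}.

\section{Two quadratic problems}
\label{sec:quad}
\noindent{\bf Least squares estimation of a convex density.}\\
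This example from GJW shows why it is useful to let $\e$ depend on $\delta$ in {\bf A3}. For data $0<x_1\le\dots\le x_N$, let $f_\theta(x)=2(\theta-x)_+/\theta^2$ with $\theta\in[x_1,T]$, and
$$
\phi(f)=\tfrac12\|f\|^2-\frac1N\sum_{i=1}^Nf(x_i),
$$
where the norm is that of $L_2(0,\infty)$. Each $f\in C$ is nonnegative and decreasing, so $f(x_i)\le\|f\|/\sqrt{x_1}$. Hence $\|f\|$ is bounded on $\{f\in C:\phi(f)<\phi(f_0)\}$. Also $\|f_\theta\|^2=4/(3\theta)\le4/(3x_1)$. On this level set we thus have $\|f_\theta-f\|^2\le\Gamma$ for a constant $\Gamma$, and
$$
\phi\bigl(f+\e(f_\theta-f)\bigr)\le\phi(f)+\e\D(f_\theta-f;f)+\tfrac12\Gamma\e^2 .
$$
This gives {\bf A3} with $\e=\min(\frac12,\delta/\Gamma)$.

\medskip
\noindent{\bf The nearest point of a polytope.}\\
If the weights must sum to one, $L_S$ becomes an affine hull and the inner loop becomes that of \textsc{Wolfe (1976)}. A new vertex now satisfies $\D(\fnew-f;f)<0$. The proof of lemma \ref{lem:line} uses only affine combinations, so it still applies, with $\D(\fnew-f;f)$ in place of $\D(\fnew;f)$.

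Let $\phi(f)=\|f\|^2$, let all vertices have norm at most $Q$, and put $\Delta=\langle f,f-\fnew\rangle\in(0,2Q^2]$. The choice $\e=\Delta/(4Q^2)$ gives
$$
\|f\|^2-\|f^+\|^2\ \ge\ 2\e\Delta-4Q^2\e^2\ =\ \frac{\Delta^2}{4Q^2}
$$
in every iteration. Theorem 6 of \textsc{Chakrabarty, Jain and Kothari (2014)} gives half of this bound, for iterations with at most one deleting pass.

\end{document}
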